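# Non-local rates for analytic frontiers under one-sided errors of varying sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with one-sided errors whose sharpness $\mathfrak a_x$ varies with $x$, the known rates for Hölder frontiers depend on the sharpness only at the estimation point. Their exponent tends to $1/\mathfrak a_x$ as the smoothness grows. We show that analytic frontiers behave differently. Up to logarithms, the minimax rate is $n^{-\Psi(x)}$, where $\Psi$ is the least nonnegative superharmonic majorant of $1/\mathfrak a$ in the domain of analyticity. A weighted linear program attains this rate at all points without knowing $\mathfrak a$. At regular points of the contact set, including free boundary points, we determine the risk up to constants. Analyticity is the exact threshold for the phenomenon. One can adapt to the radius of analyticity, but adapting to the shape of the domain may cost a power of $n$.

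*AMS subject classifications:* 62G08, 62G32, 31A15.

*Keywords and phrases:* analytic functions, frontier estimation, Green potential, minimax optimality, non-regular regression, thin obstacle problem.

## 1. Introduction

Suppose that we observe
$$Y_j=f(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n,$$
with independent errors $\varepsilon_j\le0$, where $P(\varepsilon_j\ge-t)$ behaves like $t^{\mathfrak a_{x_j}}$ for small $t$. For a $\beta$-Hölder frontier $f$, Jirak, Meister and Reiß [10] construct an adaptive estimator whose error at $x$ is $n^{-\beta/(\mathfrak a_x\beta+1)}$, up to logarithms. The exponent increases with $\beta$ to
$$\gamma(x):=1/\mathfrak a_x .$$
In Section 7 of their supplement they experiment with high polynomial degrees, and with trigonometric frontiers under Gamma errors of varying shape. These frontiers are analytic. Is $\gamma(x)$ the optimal exponent for an analytic frontier?

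In general it is not. If $f$ is bounded and holomorphic on a complex neighbourhood $\Omega$ of $[0,1]$, the optimal exponent solves a thin obstacle problem:
$$\Psi=\Psi_\Omega:=\inf\{H:\ H\ge0\text{ superharmonic on }\Omega,\ H\ge\gamma\text{ on }[0,1]\}.\tag{1.1}$$
We have $\gamma\le\Psi\le\gamma^*:=\max\gamma$ on $[0,1]$, so the effect is invisible for constant sharpness. Where $\Psi(x)>\gamma(x)$, analytic continuation from sharper parts of the boundary beats the observations near $x$ by a power of $n$. In the example of Section 5 it raises the exponent from $0.625$ to $0.982$.

The closest statistical result is [10], which extends Hall and Van Keilegom [9]. The later uniform and multivariate results [7, 17] also concern Hölder classes. For analytic classes under Gaussian noise see [8]. We know of no earlier bound in the present model with an exponent above $\gamma(x)$.

On the deterministic side, Osipenko [14] and Demanet and Townsend [6] study extrapolation of analytic functions from data with a constant error level. Akopyan [1] allows weighted errors on the boundary of the domain. Batenkov, Demanet and Mhaskar [4] use weighted approximation to extrapolate entire functions from windowed data.

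Several of our tools are classical. Weighted polynomials are controlled by their values on the support of an equilibrium measure, and near-extremal ones are obtained by discretising that measure [12, 16]. The identity $|u|=u+2u_-$ is standard in the analysis of linear programming frontier estimators [13].

Section 2 introduces the estimators. Upper and lower bounds are stated in Sections 3 and 4 and discussed in Section 5. Sections 6–9 contain the proofs.

## 2. Methodology

ASSUMPTION 2.1. *The function $x\mapsto\mathfrak a_x$ is positive and Hölder continuous on $[0,1]$. The errors are independent and nonpositive. For constants $b\ge0$ and $D\ge2^{\max\mathfrak a}$,*
$$D^{-1}t^{\mathfrak a_{x_j}}|\log t|^{-b}\le P(\varepsilon_j\ge-t)\le D\,t^{\mathfrak a_{x_j}}|\log t|^{b},\qquad 0<t\le1/e.\tag{2.1}$$

This assumption is in force throughout, and $\mathcal E$ denotes the resulting class of error laws. They may depend on $j$ and $n$. The quantile condition of [10] implies (2.1) by inversion.

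A *domain* is a bounded, simply connected open set $\Omega\supset[0,1]$ that is symmetric about the real axis. Let $\mathcal A(\Omega,L)$ consist of the functions holomorphic on $\Omega$, bounded by $L$ and real on $[0,1]$. The minimax risk over a class $\mathcal F$ is
$$R_n(x,\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{\mathcal E}\ \mathbb E\big[|\hat f(x)-f(x)|^2\big]^{1/2}.$$

We write $N=\log n$ and fix a Hölder exponent $\alpha\le1/4$ of $\gamma$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $f$ or the error laws. All statements are for sufficiently large $n$.

Let $\phi$ map $\Omega$ conformally onto the unit disc and be real on $[0,1]$. The Green function of $\Omega$ and the potential of a measure $\lambda$ are
$$G(z,w)=\log\left|\frac{1-\phi(z)\overline{\phi(w)}}{\phi(z)-\phi(w)}\right|,\qquad G\lambda(z)=\int G(z,w)\,d\lambda(w).$$
The function $G(z,w)+\log|z-w|$ is smooth on $\Omega\times\Omega$.

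LEMMA 2.1. *We have $\Psi=G\mu$ for a finite measure $\mu$ with support $S\subset[0,1]$. Moreover, $\Psi$ is continuous, $\Psi\ge\gamma$ on $[0,1]$ and $\Psi=\gamma$ on $S$. These properties characterise $\Psi$.*

We first estimate $\gamma(x_j)$. Take $\lceil\sqrt n\,\rceil$ consecutive design points containing $x_j$, and order their observations as $Y_{(1)}\ge Y_{(2)}\ge\cdots$. Put
$$\hat t_j=\min_k\max\{Y_{(1)}-Y_{(k)},\,n^{1/4}/k\},\qquad\hat\theta_j=\frac{4\log(1/\hat t_j)}{N},\qquad\hat\gamma_j=\frac{\hat\theta_j}{1-\hat\theta_j},$$
with $\hat\gamma_j=1$ if $\hat\theta_j\notin(0,1)$.

PROPOSITION 2.2. *For $f\in\mathcal A(\Omega,L)$, with probability at least $1-\exp(-cn^{1/4})$,*
$$\max_j|\hat\gamma_j-\gamma(x_j)|\le C(1+b\log N)/N.$$

Call $g$ *feasible for* $\Omega$ if $g\in\mathcal A(\Omega,N)$ and $g(x_j)\ge Y_j$ for all $j$. The feasible set is convex, and compact by Montel's theorem. It contains $f$ once $N\ge L$. Our estimator $\hat f_\Omega$ is a measurably chosen feasible minimiser of
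$$\mathcal L_n(g)=\frac1n\sum_{j=1}^n n^{\hat\gamma_j}g(x_j).\tag{2.2}$$
If no function is feasible, we set $\hat f_\Omega=0$. Unlike the linear program of [10], this one is global, and its weights differ by powers of $n$. It does not require solving (1.1).

## 3. Asymptotic upper bounds

THEOREM 3.1. *For every domain $\Omega$ and every $L>0$,*
$$\sup_{f\in\mathcal A(\Omega,L)}\ \sup_{\mathcal E}\ \mathbb E\Big[\sup_{x\in[0,1]}n^{2\Psi(x)}|\hat f_\Omega(x)-f(x)|^2\Big]\le N^C.$$

The size of the domain can be selected from the data, in the spirit of Lepski [11]. Let $\Omega_\rho=\{z:\operatorname{dist}(z,[0,1])<\rho\}$ and $\Psi_\rho=\Psi_{\Omega_\rho}$. Let $V(\rho)$ be the minimal value of (2.2) for $\Omega_\rho$. Given $\rho_0>0$ and a critical value $\tau_n$, put
$$\hat\rho=\max\{\rho\in[\rho_0,N]:V(\rho)\le V(\rho_0)+\tau_n\},\qquad\hat f=\hat f_{\Omega_{\hat\rho}}.$$
The maximum is attained, again by Montel's theorem.

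THEOREM 3.2. *There is a constant $C_0$ such that, if $\tau_n\ge N^{C_0}$, then for all $\rho\ge\rho_0$ and $L>0$,*
$$\sup_{f\in\mathcal A(\Omega_\rho,L)}\ \sup_{\mathcal E}\ \mathbb E\Big[\sup_{x\in[0,1]}n^{2\Psi_\rho(x)}|\hat f(x)-f(x)|^2\Big]\le N^C\tau_n^2.$$
*In particular, $\tau_n=N^{\log N}$ gives the rate $n^{-\Psi_\rho(x)+o(1)}$ without knowledge of $\mathfrak a,b,D,\rho$ or $L$.*

On the contact set, the measure $\mu$ also determines the logarithmic factor.

DEFINITION 1. *Let $\gamma\in C^2[0,1]$ and $0<\kappa<2$. A point $x\in[0,1]$ has order $\kappa$ if $\mu([x-r,x+r])\asymp r^\kappa$ for $0<r\le1$.*

Such a point belongs to $S$. Its effective bandwidth is $h=N^{-1/\kappa}$, the radius of an interval of $\mu$-mass about $1/N$. Write $\Lambda=\|\gamma'\|_\infty$.

THEOREM 3.3. *Let $b=0$, let $x$ have order $\kappa$, and put $h=N^{-1/\kappa}$. Fix $k\ge17\gamma^*+\Lambda+2$, and let $\tilde f$ be a feasible minimiser of*
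$$\sum_j n^{\hat\gamma_j}\big(1+|x_j-x|/h\big)^{-k}g(x_j).$$
*Then, uniformly over $\mathcal A(\Omega,L)$ and $\mathcal E$,*
$$\mathbb E\big[|\tilde f(x)-f(x)|^2\big]^{1/2}\le C(nh)^{-\gamma(x)}.$$

## 4. Asymptotic lower bounds

THEOREM 4.1. *For every domain $\Omega$, every $L>0$ and every $x\in[0,1]$,*
$$R_n(x,\mathcal A(\Omega,L))\ge N^{-C}n^{-\Psi(x)}.$$
*For $1\le q\le\infty$, the minimax risk in $L_q[0,1]$ is at least $N^{-C}n^{-\min_{[0,1]}\Psi}$.*

Both bounds match Theorem 3.1 up to logarithms.

THEOREM 4.2. *If $b=0$ and $x$ has order $\kappa$, then*
$$R_n(x,\mathcal A(\Omega,L))\asymp\left(\frac{(\log n)^{1/\kappa}}{n}\right)^{1/\mathfrak a_x}.$$

At other points we do not determine the power of the logarithm.

The domains in Theorem 3.2 are nested, and the next result shows that this matters. It rests on a comparison between classes, as in Cai and Low [5] for Gaussian noise.

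THEOREM 4.3. *For convex domains $\Omega_1,\Omega_2$ and $x\in[0,1]$,*
$$R_n\big(x,\mathcal A(\Omega_1,L)\cup\mathcal A(\Omega_2,L)\big)=n^{-\Psi_{\Omega_1\cap\Omega_2}(x)+o(1)}.$$
*If $\gamma$ is symmetric about $1/2$ and $\gamma(1/2)<\gamma^*$, there are two discs with*
$$\Psi_{\Omega_1\cap\Omega_2}(1/2)<\Psi_{\Omega_1}(1/2)=\Psi_{\Omega_2}(1/2).$$
*Every estimator of $f(1/2)$ then loses a power of $n$ on one of the two classes.*

If $\max\mathfrak a<2$, all three lower bounds remain valid when the errors are known to satisfy $-\varepsilon_j\sim\Gamma(\mathfrak a_{x_j},1)$.

## 5. Examples and discussion

We discuss three points:

(A) an explicit solution with a free boundary;
(B) the smoothness at which the exponent becomes non-local;
(C) the role of the upper bound in (2.1).

**A.** Use elliptic coordinates $3(z-\frac12)=\cosh(\xi+i\eta)$ with $\xi\ge0$. Let $\Omega=\{\xi<3\}$ and
$$\gamma(x)=\tfrac32\coth6+\tfrac14-\tfrac92\big(x-\tfrac12\big)^2.$$
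Then $\mathfrak a_x$ runs from about $0.57$ at the centre to about $1.6$ at the endpoints. We claim that
$$\Psi=\frac{\coth6}{2}\,(3-\xi)-\frac{\sinh(6-2\xi)}{4\sinh6}\cos2\eta.$$

The right side vanishes on $\partial\Omega$, is harmonic off $[\frac13,\frac23]$, and equals $\gamma$ on that segment. Its $\xi$-derivative there is $-\coth(6)\sin^2\eta$. Hence it is the Green potential of a positive multiple of $\sqrt{(x-1/3)(2/3-x)}\,dx$. On the rest of $[0,1]$ it exceeds $\gamma$ by $\frac14\coth(6)(\sinh2\xi-2\xi)>0$. Lemma 2.1 proves the claim.

For $b=0$, and also for known Gamma errors, the minimax rates are as follows.

| Position | Minimax rate |
|---|---|
| $1/3<x<2/3$ | $(\log n/n)^{1/\mathfrak a_x}$, up to constants |
| $x=1/3$ or $x=2/3$ | $((\log n)^{2/3}/n)^{1/\mathfrak a_x}$, up to constants |
| elsewhere | $n^{-\Psi(x)}$ with $\Psi(x)>1/\mathfrak a_x$, up to logarithms |

The order $\kappa=3/2$ at the free boundary is the familiar homogeneity of the thin obstacle problem [3].

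At the endpoint, $\gamma(0)\approx0.625$ and $\Psi(0)\approx0.982$. An estimator that uses only a shrinking neighbourhood of $0$ cannot exceed the exponent $\gamma(0)$, by Lemma 7.1 with a constant perturbation. The optimal $L_q$-exponent is also $\Psi(0)$, so it is not given by the largest value of $\mathfrak a_x$.

**B.** The case $\beta=\infty$ can be formulated without complex variables. For positive numbers $M_0,M_1,\dots$, let
$$\mathcal C(M)=\{f\in C^\infty[0,1]:\|f^{(k)}\|_\infty\le M_k\text{ for all }k\ge0\}.$$

COROLLARY 5.1. *If $(k!/M_k)^{1/k}\to\rho\in[0,\infty]$, then*
$$\lim_{n\to\infty}\frac{-\log R_n(x,\mathcal C(M))}{\log n}=\begin{cases}\gamma(x),&\rho=0,\\ \Psi_\rho(x),&0<\rho<\infty,\\ \gamma^*,&\rho=\infty.\end{cases}$$
*The limit is a continuous, nondecreasing function of $\rho\in[0,\infty]$.*

Thus the local exponent is correct for all non-analytic Gevrey classes. It is correct even for quasi-analytic classes such as $M_k=k!\log^k(k+e)$, although their members are determined by their values on any subinterval.

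**C.** The right inequality in (2.1) is used in the upper bounds only to estimate $\gamma$. If $\gamma$ is known, Theorem 3.1 holds without it, with weights $n^{\gamma(x_j)}$. Adaptation to $\gamma$, however, fails without it.

To see this, take $\gamma_1(x)=2-x$, $\gamma_2(x)=1+x$, $f_1(x)=cn^{-3/2}(x-\frac12)$ and $f_2=0$. Under hypothesis $i$, let $Y_j=f_i(x_j)$ with probability $|f_1(x_j)|^{1/\gamma_i(x_j)}$, and let $Y_j=\min(f_1,f_2)(x_j)$ otherwise. The left inequality in (2.1) holds for $\gamma_i$.

The frontier $f_i$ is the higher one only where $\gamma_i<3/2$. So under both hypotheses all data lie on $\min(f_1,f_2)$ with probability at least $1-c^{2/3}$. For small $c$, every estimator of $f(0)$ therefore has risk of order at least $n^{-3/2}$ under one of them. Yet for either known profile, $\Psi_\rho(0)\to2$ as $\rho\to\infty$.

## 6. Proof of the upper bounds

We use three lemmas, proved in Section 8. Put $r_0=\frac12\min\{1,\operatorname{dist}([0,1],\partial\Omega)\}$.

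LEMMA 6.1. *Let $\lambda$ be a measure on $[0,1]$ with continuous potential, and let $u$ be holomorphic on $\Omega$ with $|u|\le M$. If $|u|\le Me^{-G\lambda}$ on the support of $\lambda$, then the same holds on $\Omega$.*

LEMMA 6.2. *For $y\in[0,1]$ and $|z-y|\le r_0$ we have $\Psi(z)\ge\gamma(y)-C|z-y|^\alpha$. Moreover, $\mu(I)\le C|I|^\alpha$ for all intervals $I$.*

Given $x$ and $h\in(0,1]$, write $\langle z\rangle=1+|z-x|/h$.

LEMMA 6.3. *Let $x$ have order $\kappa$. The following hold uniformly in $h\in(0,1]$ and $y\in[0,1]$, with $\ell=h\langle y\rangle^{-7}$.*

(a) *If $|z-y|\le r_0\ell/4$, then $\Psi(z)\ge\gamma(y)+\gamma'(x)\operatorname{Re}(z-y)-Ch^\kappa$.*

(b) *$\int\log^+(\ell/|y-w|)\,d\mu(w)\le Ch^\kappa$.*

(c) *Let $\nu$ be the restriction of $\mu$ to $[x-h,x+h]$, normalised to mass one. Then $G\nu$ is continuous, and $|G\nu(z)+\log(h\langle z\rangle)|\le C$ whenever $\operatorname{dist}(z,[0,1])\le r_0$.*

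Concavity gives $t\log(1/h)\le\log(1+t/h)$ for $t\in[0,1]$. For $\gamma\in C^2$ it follows that
$$h^{-|\gamma(y)-\gamma(x)|}\le\langle y\rangle^{\Lambda},\qquad y\in[0,1].\tag{6.1}$$

PROPOSITION 6.4. *There is a constant $C_0$, independent of $L$, with the following property. For $f\in\mathcal A(\Omega,L)$, with probability at least $1-e^{-cN^2}$, every $g$ feasible for $\Omega$ satisfies*
$$\sup_\Omega n^{\Psi}|g-f|\le N^{C_0}\big(\mathcal L_n(g-f)+N^{C_0}\big).$$
*In particular, $\mathcal L_n(g-f)\ge-N^{C_0}$.*

PROOF. Put $u=g-f$, $v=n^\gamma u$ on $[0,1]$, and $M=\max\{2N,\|v\|_\infty\}$. Lemma 6.1 with $\lambda=N\mu$ gives $|u|\le Mn^{-\Psi}$ on $\Omega$. It remains to bound $M$.

Let $h=N^{-1/\alpha}$. By Lemma 6.2, $|u|\le CMn^{-\gamma(y)}$ on the disc of radius $h$ about any $y\in[0,1]$. Cauchy's estimate and the Hölder continuity of $\gamma$ yield
$$|v(y)-v(y')|\le CMN|y-y'|^\alpha\tag{6.2}$$
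for $|y-y'|\le h/2$. For larger distances, (6.2) follows from $|v|\le M$.

By Proposition 2.2 we may assume that $N^{-C_1}\le n^{\hat\gamma_j-\gamma(x_j)}\le N^{C_1}$ for all $j$. Choose $p$ with $p\alpha>2C_1+1+1/\alpha$, and split $[0,1]$ into $\lceil N^p\rceil$ equal cells. By (2.1),
$$P\big(\varepsilon_j\ge-(N^{p+b+2}/n)^{\gamma(x_j)}\big)\ge cN^{p+2}/n.$$
Hence, with probability at least $1-e^{-cN^2}$, every cell contains a design point with $n^{\gamma(x_j)}\varepsilon_j\ge-N^{C_2}$, where $C_2=\gamma^*(p+b+2)$. Feasibility gives $u(x_j)\ge\varepsilon_j$. By (6.2), the negative part of $v$ therefore satisfies
$$v_-\le N^{C_2}+CMN^{1-p\alpha}\quad\text{on }[0,1].$$

If $M>2N$, then (6.2) also shows that $|v|\ge M/2$ on an interval of length $ch$. Thus
$$\mathcal L_n(u)=\mathcal L_n(|u|)-2\mathcal L_n(u_-)\ge cN^{-C_1-1/\alpha}M-2N^{C_1+C_2}-CMN^{C_1+1-p\alpha}.$$
By the choice of $p$, the last term is negligible against the first, and the claim follows. If $M=2N$, it follows from $\mathcal L_n(u)\ge-2N^{C_1+1}$. □

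PROOF OF THEOREM 3.1. Since $f$ is feasible, $\mathcal L_n(\hat f_\Omega-f)\le0$. Apply Proposition 6.4. On the exceptional event the error is at most $2N$, which contributes at most $4N^2n^{2\gamma^*}e^{-cN^2}=o(1)$. □

PROOF OF THEOREM 3.2. Let $C_0$ be the constant of Proposition 6.4 for $\Omega_{\rho_0}$. On the event of that proposition,
$$V(\rho_0)\ge\mathcal L_n(f)-N^{C_0}\ge V(\rho)-\tau_n.$$
Hence $\hat\rho\ge\rho$, and $\hat f$ is feasible for $\Omega_\rho$. Also, $\mathcal L_n(\hat f)\le V(\rho_0)+\tau_n\le\mathcal L_n(f)+\tau_n$. Now apply Proposition 6.4 for $\Omega_\rho$, and treat the exceptional events as before. □

PROOF OF THEOREM 3.3. Put $u=\tilde f-f$, $v=n^\gamma u$, $m=k+7$ and
$$M=\max\Big\{1,\ \sup_{y\in[0,1]}|v(y)|\langle y\rangle^{-m}\Big\}.$$

*Step 1: a derivative bound.* By Lemma 6.3(c),
$$|u|\le CMh^{-m}e^{-G(N\mu+m\nu)}\quad\text{on }S.$$
Also, $|u|\le2N\le2h^{-m}$ on $\Omega$. Lemmas 6.1 and 6.3(c) then give
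$$|u(z)|\le CMn^{-\Psi(z)}\langle z\rangle^m\qquad\text{if }\operatorname{dist}(z,[0,1])\le r_0.$$

Fix $y\in[0,1]$. Since $Nh^\kappa=1$, Lemma 6.3(a) bounds the holomorphic function
$$U(z)=u(z)\,n^{\gamma(y)+\gamma'(x)(z-y)}$$
by $CM\langle y\rangle^m$ on the disc of radius $r_0h\langle y\rangle^{-7}/4$ about $y$. We have $v'(y)=U'(y)+N(\gamma'(y)-\gamma'(x))v(y)$. Moreover, $N|y-x|\le\langle y\rangle/h$, because $Nh^2\le1$. Cauchy's estimate therefore gives
$$|v'(y)|\le CMh^{-1}\langle y\rangle^{m+7}.\tag{6.3}$$

*Step 2: the negative part.* Let $\delta\in(0,1)$ be a constant to be chosen, and let $1\le s\le N^2$. For each integer $1\le i\le1+1/h$, divide $[0,1]$ into $\lceil i^{16}/(\delta h)\rceil$ equal cells. Keep those that meet $\{i\le\langle y\rangle<i+1\}$. There are at most $Ci^{16}/\delta$ of them, and each contains at least $c\delta nhi^{-16}$ design points.

By (2.1), such a cell fails to contain a design point with
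$$n^{\gamma(x_j)}\varepsilon_j\ge-(si^{17}/h)^{\gamma(x_j)}$$
with probability at most $e^{-c\delta si}$. The probability that any kept cell fails is thus at most $C_\delta e^{-c\delta s}$. If none fails, feasibility, (6.1) and (6.3) give
$$v_-(y)\le Cs^{\gamma^*}h^{-\gamma(x)}\langle y\rangle^{17\gamma^*+\Lambda}+C\delta M\langle y\rangle^{m-9},$$
with $C$ independent of $\delta$. Both powers of $\langle y\rangle$ are at most $k-2$. Hence
$$\sum_j\langle x_j\rangle^{-k}v_-(x_j)\le Cnh\big(s^{\gamma^*}h^{-\gamma(x)}+\delta M\big).\tag{6.4}$$

*Step 3: conclusion.* Since $b=0$, we have $n^{\hat\gamma_j}\asymp n^{\gamma(x_j)}$ on the event of Proposition 2.2. The minimality of $\tilde f$ and the identity $|u|=u+2u_-$ then yield
$$\sum_j\langle x_j\rangle^{-k}|v(x_j)|\le C\sum_j\langle x_j\rangle^{-k}v_-(x_j).$$

Suppose $M>1$, and let $y$ attain the supremum defining $M$. By (6.3), $|v|\ge M\langle y\rangle^m/2$ on an interval of length $ch\langle y\rangle^{-7}$ containing $y$. The left side above is therefore at least $cnhM\langle y\rangle^{m-7-k}=cnhM$. Comparing with (6.4) and taking $\delta$ small gives $M\le Cs^{\gamma^*}h^{-\gamma(x)}$. This also holds if $M=1$.

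We have shown that
$$P\big(|u(x)|>Cs^{\gamma^*}(nh)^{-\gamma(x)}\big)\le Ce^{-cs},\qquad1\le s\le N^2.$$
Integrate this bound, and use $|u|\le2N$ on the remaining event. □

## 7. Proof of the lower bounds

LEMMA 7.1. *There is $c_0>0$ such that the following holds. If $u=f_1-f_2$ satisfies $\sum_j|u(x_j)|^{\mathfrak a_{x_j}}\le c_0$, then for every seminorm and every estimator,*
$$\max_{i=1,2}\ \sup_{\mathcal E}\ \mathbb E_{f_i}\|\hat f-f_i\|\ge\|u\|/4.$$
*If $\max\mathfrak a<2$, the same holds for known Gamma errors.*

PROOF. It suffices to bound the total variation distance between the two data laws by $1/2$. We use the device from the proof of Theorem 8.3 in the supplement to [10].

Let $d_j=|u(x_j)|$, and let $\eta_j$ be independent with $P(\eta_j\ge-t)=t^{\mathfrak a_{x_j}}$ for $t\in[0,1]$. Put $\eta_j'=\min\{\eta_j+d_j,\eta_j/2\}$. Since $\eta_j\le\eta_j'\le\eta_j/2$, both variables satisfy (2.1). At $x_j$, give the error $\eta_j$ to the higher frontier and $\eta_j'$ to the lower one. The two observations coincide unless $\eta_j>-2d_j$. The distance is thus at most $\sum_j(2d_j)^{\mathfrak a_{x_j}}\le Dc_0$.

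For the Gamma density $p$ with shape $\mathfrak a<2$, the squared Hellinger distance to a shift by $d\le1$ is at most
$$Cd^{\mathfrak a}+d^2\int_d^\infty\big((\sqrt p)'\big)^2\le Cd^{\mathfrak a}.$$
The constant is uniform for $\mathfrak a$ in compact subsets of $(0,2)$. Summing over $j$ completes the proof. □

The perturbations will be Blaschke products. Given $x$ and $h$, write $N\mu=\lambda_0+\lambda$, where $\lambda_0$ is the part on $[x-h,x+h]$. By Lemma 6.2, $\lambda$ has no atoms. Writing $|\lambda|$ for total mass, define
$$w_i=\min\{t:\lambda([0,t])=i\},\quad1\le i\le\lfloor|\lambda|\rfloor,\qquad\sigma=\lambda-\sum_i\delta_{w_i}.$$
Then $|w_i-x|\ge h$ and $0\le\sigma([0,t])<1$. Integration by parts gives, for Lipschitz functions $\chi$,
$$\Big|\int\chi\,d\sigma\Big|\le|\chi(1)|+\operatorname{Var}_{[0,1]}\chi,\tag{7.1}$$
where $\operatorname{Var}$ denotes total variation. Put
$$B(z)=\prod_i\frac{\phi(z)-\phi(w_i)}{1-\phi(w_i)\phi(z)},\qquad\Delta=N\Psi+\log|B|=G\lambda_0+G\sigma.$$
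Then $B\in\mathcal A(\Omega,1)$.

We shall use the truncated kernel $G_\ell(y,w)=G(y,w)-\log^+(\ell/|y-w|)$. By (7.1),
$$\Big|\int G_h(y,\cdot)\,d\sigma\Big|\le3\log(1/h)+C,\qquad y\in[0,1].\tag{7.2}$$
On the support of $\sigma$ we have $G(x,\cdot)=G_h(x,\cdot)$. Hence
$$\Delta(x)=G\lambda_0(x)+\int G_h(x,\cdot)\,d\sigma.\tag{7.3}$$

PROOF OF THEOREM 4.1. Take $h=N^{-1/\alpha}$. Lemma 6.2 gives $|\lambda_0|\le C$ and
$$N\int\log^+\frac h{|y-w|}\,d\mu(w)=N\int_0^h\mu([y-r,y+r])\frac{dr}r\le C.$$
Together with $G_h\le G$ and (7.2), this yields, for $y\in[0,1]$,
$$\Delta(y)\le C+\int G_h(y,\cdot)\,d(\lambda_0+\sigma)\le C\log N.$$
By (7.2) and (7.3), $\Delta(x)\ge-C\log N$.

For a large constant $C_1$, the function $u=N^{-C_1}B$ therefore satisfies
$$|u|\le N^{-1}\text{ on }\Omega,\qquad|u|\le N^{-1}n^{-\gamma}\text{ on }[0,1],\qquad|u(x)|\ge N^{-C}n^{-\Psi(x)}.\tag{7.4}$$
Lemma 7.1, applied to $u$ and $0$, gives the pointwise bound.

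The product $B$ has $O(N)$ zeros, so $|B'/B|\le CN/h$ on $[x-h/2,x+h/2]$. Hence $|u(y)|\ge c|u(x)|$ for $|y-x|\le h/N$, and $\|u\|_q\ge\|u\|_1\ge N^{-C}n^{-\Psi(x)}$. Choosing $x$ to minimise $\Psi$ on $[0,1]$ gives the $L_q$-bound. □

PROOF OF THEOREM 4.2. The upper bound is Theorem 3.3. For the lower bound take $h=(K/N)^{1/\kappa}$, with a constant $K$ so large that
$$|\lambda_0|\ge18+\Lambda+2\gamma^*.$$
Also $|\lambda_0|\le CK$. From here on, constants may depend on $K$.

Fix $y\in[0,1]$, and put $R=h\langle y\rangle$ and $\ell=R\langle y\rangle^{-8}$. Lemma 6.3(b), (c) and (7.3) give
$$\Delta(y)-\Delta(x)\le-|\lambda_0|\log\langle y\rangle+C+\int\big(G_\ell(y,\cdot)-G_h(x,\cdot)\big)\,d\sigma.$$
Up to a function with bounded $C^1$-norm, the integrand is
$$\chi(w)=\log\max\{|x-w|,h\}-\log\max\{|y-w|,\ell\}.$$
Its variation on $[x-2R,x+2R]$ is at most
$$2\log(2R/h)+2\log(3R/\ell)\le18\log\langle y\rangle+C.$$
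On each of the two remaining half-lines, $\chi$ is monotone, is bounded by $\log2$ in modulus, and tends to zero at infinity. In particular, $|\chi(1)|\le\operatorname{Var}_{[1,\infty)}\chi$. Now (7.1) gives
$$\Delta(y)-\Delta(x)\le C-(\Lambda+2\gamma^*)\log\langle y\rangle.\tag{7.5}$$
Moreover, by (7.2), (7.3) and Lemma 6.3(c),
$$\Delta(x)\ge(|\lambda_0|-3)\log(1/h)-C\ge\gamma^*\log(1/h)-C.\tag{7.6}$$

Set $u=c_1h^{-\gamma(x)}e^{-\Delta(x)}B$. Since $x\in S$, we have $|u(x)|=c_1(nh)^{-\gamma(x)}$. By (7.6), $|u|\le Cc_1$ on $\Omega$. By (7.5), (6.1) and $\Psi\ge\gamma$,
$$|u(y)|\le Cc_1(nh)^{-\gamma(y)}\langle y\rangle^{-2\gamma^*},\qquad y\in[0,1].$$
For small $c_1$ it follows that $u\in\mathcal A(\Omega,L)$ and
$$\sum_j|u(x_j)|^{\mathfrak a_{x_j}}\le\frac{(Cc_1)^{1/\gamma^*}}{nh}\sum_j\langle x_j\rangle^{-2}\le c_0.$$
Lemma 7.1 completes the proof. □

PROOF OF THEOREM 4.3. The upper bound is Theorem 3.1 for $\Omega_0=\Omega_1\cap\Omega_2$. For the lower bound, let a prime denote dilation about $1/2$ by the factor $1+\delta$. Take $u$ as in (7.4) for $\Omega_0'=\Omega_1'\cap\Omega_2'$. It is continuous up to the boundary, since $\Omega_0'$ is a Jordan domain.

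We separate singularities in the classical way [2]. Split the Cauchy integral of $u$ over $\partial\Omega_0'$ into the part on $\partial\Omega_1'$ and the rest, which lies on $\partial\Omega_2'$. This writes $u=f_1-f_2$, where $f_i$ is holomorphic and bounded by $C_\delta/N$ on $\Omega_i$. By symmetry, $f_i$ is real on $[0,1]$. Lemma 7.1 gives the lower bound $N^{-C}n^{-\Psi_{\Omega_0'}(x)}$. Let $\delta\to0$ and use Lemma 8.2 below.

For the second statement, Lemma 8.2 provides $\rho$ with $\Psi_\rho(1/2)>\gamma(1/2)$. Let $\Omega_1\supset\Omega_\rho$ be a disc with real centre different from $1/2$, and let $\Omega_2=1-\Omega_1$. Then
$$\Psi_{\Omega_1}(1/2)=\Psi_{\Omega_2}(1/2)>\gamma(1/2).$$
Let $S_0$ be the support associated with $\Omega_0$. If $1/2\in S_0$, we are done. Otherwise, consider $\Psi_{\Omega_1}-\Psi_{\Omega_0}$. It is nonnegative and superharmonic on the connected set $\Omega_0\setminus S_0$. It is positive near $\partial\Omega_0\cap\Omega_1\ne\emptyset$. By the minimum principle it is positive at $1/2$. □

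PROOF OF COROLLARY 5.1. For $\rho'>\rho$, Cauchy's estimates give $\mathcal A(\Omega_{\rho'},c)\subset\mathcal C(M)$. For $0<\rho''<\rho$, Taylor expansion gives $\mathcal C(M)\subset\mathcal A(\Omega_{\rho''},C)$. Theorems 3.1 and 4.1 and Lemma 8.2 now prove everything except the lower bound on the risk for $\rho=\infty$ and the upper bound for $\rho=0$.

The former follows from Lemma 7.1 with $u\equiv cn^{-\gamma^*}$.

For the latter we use the deterministic Theorem 3.1 of [10]. If $f$ has a bounded derivative of order $\beta$, the local polynomial estimator of that paper, with degree $\beta-1$ and bandwidth $h$, has error at most $C(h^\beta+Z)$ at $x$. Here $Z$ is the largest of the values $|\max_{x_j\in I}\varepsilon_j|$ over a bounded number of intervals $I\subset[x-h,x+h]\cap[0,1]$ of length $\asymp h$.

Take $h=n^{-\delta}$ and $\beta\ge\gamma^*/\delta$. By (2.1), $Z\le n^{-(1-\delta)\gamma(x)+o(1)}$ with probability at least $1-e^{-cN^2}$. Truncate the estimator at $\pm M_0$ and let $\delta\to0$. □

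## 8. Auxiliary lemmas

We use the standard maximum principle, Riesz decomposition and Jensen formula for superharmonic functions; see [15].

PROOF OF LEMMA 2.1. This is the Gauss–Frostman argument; compare [16]. On positive measures on $[0,1]$, consider
$$J(\mu)=\int G\mu\,d\mu-2\int\gamma\,d\mu.$$
This functional is weakly lower semicontinuous, and $J(\mu)\ge c|\mu|^2-2\gamma^*|\mu|$. So it has a minimiser $\mu$, of finite energy.

Adding a small multiple of Lebesgue measure on an interval $I\subset[0,1]$ shows that $\int_I(G\mu-\gamma)\ge0$. If $y$ is an endpoint of $I$, the mean of $-\log|\cdot-w|$ over $I$ is at most $-\log|y-w|+C$. Shrinking $I$ to $y$, dominated convergence gives $G\mu(y)\ge\gamma(y)$ whenever $G\mu(y)$ is finite. Thus $G\mu\ge\gamma$ on $[0,1]$.

Subtracting a small multiple of $\mu$ restricted to $\{G\mu>\gamma\}$ shows that this relatively open set is $\mu$-null. Hence $G\mu=\gamma$ on $S$. A potential whose restriction to its support is finite and continuous is continuous everywhere [15, Theorem 3.1.3].

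Finally, any potential with these properties is a competitor in (1.1). It is harmonic off its support and vanishes on $\partial\Omega$. By the minimum principle it lies below every other competitor. □

LEMMA 8.1. *Let $0<a\le1/4$, and let $H\ge-A$ be superharmonic near the disc $\{|z-y|\le R\}$. Suppose that $H(z)\ge-A(|z-y|/R)^a$ on one radius. Then*
$$H(z)\ge-2A(|z-y|/R)^a$$
*on the whole disc. If also $H(y)=0$, the Riesz mass of $H$ in $\{|z-y|\le r\}$ is at most $4A(r/R)^a$ for $r\le R/2$.*

PROOF. We may take the radius to be $[y,y+R]$. The function $q(z)=\operatorname{Re}\big[((y-z)/R)^a\big]$ is harmonic in the slit disc. It lies between $2^{-1/2}(|z-y|/R)^a$ and $(|z-y|/R)^a$. Thus $H+2Aq\ge0$ on the boundary of the slit disc, and hence inside.

By Jensen's formula, $\log2$ times the mass in question is at most $H(y)$ minus the mean of $H$ on the circle of radius $2r$. This gives the second claim. □

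PROOF OF LEMMA 6.1. The function $\log|u|+G\lambda$ is subharmonic on $\Omega\setminus\operatorname{supp}\lambda$. Its upper limits at the boundary of that set are at most $\log M$. Apply the maximum principle. □

PROOF OF LEMMA 6.2. Apply Lemma 8.1 to $\Psi-\gamma(y)$, with $R=r_0$, $a=\alpha$ and a radius contained in $[0,1]$. For the mass bound we may assume that $|I|\le r_0/2$ and that $I$ meets $S$. Then take $y\in I\cap S$. □

PROOF OF LEMMA 6.3. Translate so that $x=0$. Put $T(z)=\gamma(0)+\gamma'(0)z$ and $\Phi=\Psi-\operatorname{Re}T$. Then $\Phi(0)=0$, $\Phi(y)\ge-Cy^2$ on the design interval, and $\Phi(y)\le Cy^2$ on $S$. We first show that
$$\Phi(z)\ge-C|z|^\kappa\quad\text{on }\Omega.\tag{8.1}$$

For $r\le r_0$, let $\mathfrak m(r)$ be the mean of $|\Phi|$ on the circle $|z|=r$. In the disc $|z|<r$ write $\Phi=H+Q$. Here $H$ is the Poisson integral of $\Phi$, and $Q$ is the Green potential of $\mu$ for that disc. We have
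$$0\le Q(z)\le\int_{|w|<r}\log\frac{2r}{|z-w|}\,d\mu(w),\qquad-H(0)=Q(0)=\int_0^r\mu([-t,t])\frac{dt}t\le Cr^\kappa.$$
Let $\theta\in(0,1/2]$. By symmetry in the real axis, there is a real $a$ such that
$$H(z)=H(0)+a\operatorname{Re}z+O(\theta^2\mathfrak m(r)),\qquad|z|\le\theta r.$$

By Definition 1 there is $t\in S$ with $c\theta r\le|t|\le\theta r$, where $c$ does not depend on $\theta$ or $r$. The inequality $H(t)\le\Phi(t)\le Cr^2$ bounds $at$ from above. On the segment from $0$ to $t$ we have $\Phi\ge-Cr^2$, and the mean of $Q$ is at most $C_\theta r^\kappa$. Averaging $H=\Phi-Q$ over this segment bounds $at$ from below. Together these give
$$|a|\theta r\le C\theta^2\mathfrak m(r)+C_\theta r^\kappa,$$
with $C$ independent of $\theta$. The mean of $Q$ on $|z|=\theta r$ is at most $Q(0)$. Hence
$$\mathfrak m(\theta r)\le C\theta^2\mathfrak m(r)+C_\theta r^\kappa.$$

Since $\kappa<2$, we can fix $\theta$ with $C\theta^2\le\theta^\kappa/2$. Iteration gives $\mathfrak m(r)\le Cr^\kappa$ for $r=\theta^ir_0$, $i\ge0$. As $\Phi\ge H\ge-3\mathfrak m(r)$ on $|z|\le r/2$, this proves (8.1) for $|z|\le r_0/2$. Elsewhere (8.1) holds because $\Phi$ is bounded.

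Now let $0<R\le4$, and let $y$ be a point of the design interval with $|y|\le R$. We apply Lemma 8.1 with $a=1/4$ to $\Phi-(\gamma-T)(y)$ on the disc $|z-y|\le r_0R/4$. By (8.1), this function is at least $-CR^\kappa$ there. On a radius inside the design interval it is at least $-CR|z-y|$, since $|(\gamma-T)'|\le CR$. We obtain
$$\Psi(z)\ge\gamma(y)+\gamma'(0)\operatorname{Re}(z-y)-CR^\kappa(|z-y|/R)^{1/4}\tag{8.2}$$
on that disc, and
$$\mu(I)\le CR^\kappa(|I|/R)^{1/4}\quad\text{for all intervals }I\subset[-R,R].\tag{8.3}$$
For (8.3), take $y\in I\cap S$ if $|I|\le r_0R/8$, and use Definition 1 otherwise.

With $R=h\langle y\rangle$ we have $R^\kappa(\ell/R)^{1/4}=h^\kappa\langle y\rangle^{\kappa-2}\le h^\kappa$. So (8.2) gives (a). The integral in (b) equals $\int_0^\ell\mu([y-r,y+r])\,dr/r$, so (8.3) with $2R$ in place of $R$ gives (b).

For (c), $\Psi$ is the sum of a positive multiple of $G\nu$ and another Green potential. Both are lower semicontinuous and their sum is continuous, so both are continuous. On the support of $\nu$ we have $|z-w|\le h\langle z\rangle$, which gives the lower bound on $G\nu$. If $|z|\ge2h$, then also $|z-w|\ge h\langle z\rangle/3$. If $|z|<2h$, then (8.3) gives $\nu(I)\le C(|I|/h)^{1/4}$, and hence $\int\log^+(h/|z-w|)\,d\nu(w)\le C$. The upper bound follows in both cases. □

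LEMMA 8.2. *For convex domains $\Omega\subset\Omega'$, we have on $\Omega$*
$$0\le\Psi_{\Omega'}-\Psi_\Omega\le\gamma^*\,\frac{\sup_{z\in\partial\Omega}\operatorname{dist}(z,\partial\Omega')}{\operatorname{dist}([0,1],\partial\Omega')}.$$
*For $x\in[0,1]$, $\Psi_\rho(x)\to\gamma(x)$ as $\rho\to0$, and $\Psi_\rho(x)\to\gamma^*$ as $\rho\to\infty$.*

PROOF. The first inequality is clear from (1.1). The function
$$\gamma^*\operatorname{dist}(\cdot,\partial\Omega')/\operatorname{dist}([0,1],\partial\Omega')$$
is concave on $\Omega'$, so it is a competitor and bounds $\Psi_{\Omega'}$. The difference $\Psi_{\Omega'}-\Psi_\Omega$ is nonpositive on the support associated with $\Omega'$, and subharmonic off it. The maximum principle gives the second inequality.

For $\delta>0$, the harmonic function
$$\max_{|y-x|\le\delta}\gamma(y)+\gamma^*\,\frac{\operatorname{Re}\cosh(\pi(z-x)/(2\rho))}{\cosh(\pi\delta/(2\rho))}$$
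is a competitor on $\Omega_\rho$. Evaluate it at $x$, let $\rho\to0$, and then let $\delta\to0$.

As $\rho\to\infty$, the functions $\Psi_\rho$ increase to a superharmonic function on $\mathbb C$ with values in $[0,\gamma^*]$. By Liouville's theorem it is constant. Since it dominates $\gamma$, it equals $\gamma^*$. □

## 9. Proof for the sharpness estimator

PROOF OF PROPOSITION 2.2. Fix $j$, write $\mathfrak a=\mathfrak a_{x_j}$, and put
$$t_*=n^{-1/(4(1+\mathfrak a))},\qquad t_\pm=t_*(AN^b)^{\pm1},$$
where $A$ is a large constant. Within the window, let
$$K(t)=\#\{k:Y_{(1)}-Y_{(k)}\le t\},\qquad Z(t)=\#\{i:\varepsilon_i\ge-t\}.$$
By definition, $\hat t_j\le t$ if and only if $tK(t)\ge n^{1/4}$.

In the window the sharpness varies by $O(n^{-\alpha/2})$, and $f$ varies by $O(n^{-1/2})$, which is at most $t_-/4$. For $t_-/4\le t\le2t_+$, (2.1) therefore gives
$$cN^{-b}n^{1/4}(t/t_*)^{1+\mathfrak a}\le t\,\mathbb EZ(t)\le CN^{b}n^{1/4}(t/t_*)^{1+\mathfrak a},$$
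with $c,C$ independent of $A$ and $L$. In particular, $\mathbb EZ(t)\ge n^{1/4}$. By Chernoff's inequality, $Z(t)$ is within a factor $2$ of its mean at $t=t_-/4$, $2t_-$ and $t_+/2$, except with probability $6\exp(-cn^{1/4})$.

On this event some error in the window is at least $-t_-/4$. Hence $K(t_-)\le Z(2t_-)$. Also $K(t_+)\ge Z(t_+/2)$. For large $A$ we conclude that
$$t_-K(t_-)<n^{1/4}\le t_+K(t_+),$$
so that $t_-<\hat t_j\le t_+$. This gives $|\hat\theta_j-1/(1+\mathfrak a)|\le C(1+b\log N)/N$. The values $1/(1+\mathfrak a_x)$ lie in a compact subset of $(0,1)$, near which $\theta\mapsto\theta/(1-\theta)$ is Lipschitz. A union bound over $j$ completes the proof. □
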